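\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{specialcase}{Special Case}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calg}{\mathcal{G}}
\newcommand{\caln}{\mathcal{N}}
\newcommand{\calm}{\mathcal{M}}
\newcommand{\call}{\mathcal{L}}
\newcommand{\calr}{\mathcal{R}}
\newcommand{\Av}{\operatorname{Av}}

\title{A Worst-Case Square-Root Threshold for the Effect of Treating\\ a Fraction of the Control Units in Bipartite Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

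\begin{abstract}
In a bipartite experiment, treatments are applied to intervention units and responses are recorded on $M$ outcome units. The $+K$ effect of Papadogeorgou, Song, Imbens and Mealli describes what would happen if $K$ randomly chosen controls were treated on top of the realized assignment. We determine its minimax rate when $K$ is a fraction $\delta\in(0,1)$ of the controls. Potential outcomes are bounded and otherwise arbitrary. We optimize over all estimators and all designs that keep the treated share within a fixed tolerance of a target. In the worst case over graphs in which each intervention unit reaches at most $d$ outcome units, the minimax mean squared error has order $\min\{1,(d+\delta d^2)/M\}$. An explicit design attains this rate however many intervention units affect each outcome. For fixed $\delta$, uniformly consistent estimation is therefore possible if and only if $d=o(\sqrt M)$. At $\delta=1$ the rate improves to $d/M$. In particular, there are graphs on which the effect of treating all remaining controls can be estimated consistently, while the effect of treating half of them cannot, under any such design.
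\end{abstract}

\section{Introduction}

Once a program has been rolled out, the next decision is often whether to extend it. The relevant comparison keeps the existing treatments in place and adds to them. Under \emph{bipartite interference} \citep{zigler}, one outcome can respond to many treatments, so even a modest extension can change what every outcome unit experiences. Two examples are the following.

\begin{itemize}
\item[] \textbf{Emission control:} Some power plants have scrubbers. A regulator asks how hospital admissions would change if a tenth of the other plants installed them.
\item[] \textbf{Online marketplaces:} Some listings carry a discount. A platform asks how spending per customer would change if half of the other listings were discounted too.
\end{itemize}

\citet{source} formalized such questions through the $+K$ estimand. They constructed an unbiased weighting estimator for designs with a fixed number of treated units, under a positivity condition. Their variance and consistency theorems concern other estimands, and they leave open how to choose a design for a given estimand.

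We ask how accurately the $+K$ effect can be estimated when both the design and the estimator are chosen optimally. Throughout, outcomes are bounded, the graph is known, $K$ is a fraction $\delta$ of the controls, and the treated share must lie within a fixed tolerance of a target. Let $M$ be the number of outcome units, and suppose that no intervention unit reaches more than $d$ of them. We have three findings.

First, the number of treatments that affect an outcome need not be restricted at all. We introduce a \emph{cascade design} with mean squared error $O\{(d+\delta d^2)/M\}$ on every such graph. In contrast, complete randomization can fail for every estimator already at $d=1$.

Second, for every $M$, $d$ and $\delta<1$ there is a graph on which no admissible design and estimator improve on $\min\{1,(d+\delta d^2)/M\}$ by more than a constant factor. For fixed $\delta$, the boundary of uniform consistency is thus at $d\asymp\sqrt M$. One might have expected it at $d\asymp M$, where a single treatment reaches a constant share of the outcomes.

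Third, the smaller policy change can be the harder one to evaluate. The case $\delta=1$ is the all-vs-status quo effect of \citet{source}, and its worst-case rate is only $d/M$. Their motivation for the $+K$ effect is that policies near the current allocation are often easier to estimate. With optimized designs and worst-case graphs, the ordering is reversed when $\delta d\to\infty$ and $d=o(M)$.

\subsection{Related work on designs and lower bounds under interference}

Consistency results for bipartite experiments typically restrict the largest number $d_o$ of treatments affecting one outcome. For the all-or-none effect, \citet{harshaw} assume linear responses and $d\,d_o^3=o(M)$. Under Bernoulli designs, \citet{lu} assume $d_o=O(1)$ and $d=o(M)$, and \citet{source} assume $d_o=o(\log M)$ together with limited overlap.

The closest work on optimality is that of \citet{khs} and \citet{karwa}. The former build on the conflict graph design of \citet{conflict} and bound the minimax risk over all designs for contrasts of two exposures. The latter treat general linear estimands, including policy means and bipartite dose-response contrasts, and allow treatment budgets. In both theories the estimand is a fixed functional of the potential outcomes. The $+K$ effect moves with the assignment, so these theories do not cover it: steering a unit toward a counterfactual of interest creates a new counterfactual for that unit. Other random targets are studied by \citet{sekhon}, \citet{choi} and \citet{cvv}.

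Our design is related to randomized saturation \citep{hudgens,baird} and to the local perturbations of \citet{viviano}, which use separate clusters. Its first layer also resembles the lit-ball design of \citet{karwa}, which treats unions of selected neighborhoods. To our knowledge, the further layers, the variance inequality they satisfy (Lemma~\ref{lem:cascade}), and the lower-bound construction are new.

The proofs use several known tools. These are the Poisson Fock space isometry \citep{last}, the variance drop lemma \citep{madiman}, Gaussian sign rounding as in \citet{rietz}, and the reduction of correlations by conditioning on random coordinates \citep{montanari,raghavendra}.

\section{Setup}

\subsection{Units, graph and potential outcomes}

We follow the notation of \citet{source}. There are $N$ intervention units and $M$ outcome units, joined by a known bipartite graph $\calg$. Outcome unit $m$ has \emph{intervention set} $\caln_m$, of size $N_m\ge1$. Intervention unit $n$ has \emph{outcome set} $\calm_n=\{m:n\in\caln_m\}$. An assignment $\bm w\in\{0,1\}^N$ has $N^t$ treated units and $N^c$ controls.

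\begin{assumption}\label{ass}
Each potential outcome $Y_m(\bm w)$ is nonrandom, lies in $[-1,1]$, and depends on $\bm w$ only through $\bm w_{\caln_m}$.
\end{assumption}

For integers $1\le d\le M$, let $\mathbb G(M,d)$ contain all graphs with $M$ outcome units and $\max_n|\calm_n|\le d$. The sizes $N$ and $N_m$ are finite but unrestricted. We write $\bm W$ for the realized assignment, $Y_m=Y_m(\bm W)$ for the observed outcomes, and $\overline Y$ for their average.

\subsection{Admissible designs}

Fix a target share $p\in(0,1)$ and a tolerance $0<\varepsilon<\min(p,1-p)$.

\begin{definition}{\sc (Admissible Design)}
An assignment is admissible if $|N^t-pN|\le\max(\varepsilon N,1)$. An admissible design is any distribution over admissible assignments. It may depend on the graph and on $\delta$. An estimator is any function of $\bm W$, the observed outcomes, and any auxiliary randomness generated by the experimenter.
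\end{definition}

\section{Estimands}

Let $\delta\in(0,1]$. Given $\bm w$, let $\bm w'$ be obtained by treating a simple random sample of $K=\lceil\delta N^c\rceil$ of its controls. Define
\begin{equation}\label{eq:estimand}
\overline Y^{+K}(\bm w)=\frac1M\sum_{m}\E\big[Y_m(\bm w')\mid\bm w\big],
\qquad
\tau_\delta=\overline Y^{+K}(\bm W)-\overline Y .
\end{equation}
This is the $+K$ effect with $K$ specified as a fraction of the controls. For $\delta=1$ it is the all-vs-status quo effect.

\begin{definition}{\sc (Minimax Risk)}
Let
\[
\calr_\delta(\calg)=\inf\ \sup\ \E(\widehat\tau-\tau_\delta)^2,
\qquad
\calr_\delta(M,d)=\sup_{\calg\in\mathbb G(M,d)}\calr_\delta(\calg).
\]
In the first expression, the infimum is over admissible designs and estimators, and the supremum is over potential outcomes satisfying Assumption~\ref{ass}.
\end{definition}

The estimator $-\overline Y$ shows that $\calr_\delta(\calg)\le1$.

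\section{Estimation}

\subsection{The cascade design}

Say that a \emph{boost} of a set of intervention units treats each of its controls independently with probability $\delta$. Up to a small error, the policy in \eqref{eq:estimand} is a boost of all units. For outcome unit $m$, this is the same as a boost of $\caln_m$. Boosts also commute. We can therefore boost the intervention sets of a sample of outcome units as part of the experiment, and let these units represent the population under the policy.

The difficulty is dependence. A unit with a large intervention set may be able to detect which other units were sampled. All outcomes could then respond to one global feature of the sample, and their errors would not average out. We obscure the sample by also boosting intersections of two intervention sets. We obscure those boosts with intersections of three, and so on.

\begin{definition}{\sc (Cascade Design)}
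Set
\[
\gamma=\sqrt{d/M},\qquad \call=\{m:N_m\le\gamma N\},\qquad \mu=\frac{p}{2\delta d},\qquad \eta=\frac1{2d-1}.
\]
A \emph{word} is a nonempty finite sequence of letters from $\call$ with no two consecutive letters equal. We identify $m\in\call$ with the one-letter word $(m)$.
\begin{enumerate}
\item For each word $s$, independently draw $Z_s\sim\text{Poisson}(\mu_s)$, where $\mu_s=\mu\eta^{|s|-1}$ and $|s|$ is the length of $s$.
\item Let $X_n$ be the sum of $Z_s$ over words whose letters all lie in $\calm_n$, and let $\Lambda_n=\E X_n$. Given $Z$, assign treatments independently with
\begin{equation}\label{eq:design}
P(W_n=0\mid Z)=(1-p)\,e^{\delta\Lambda_n}(1-\delta)^{X_n},\qquad\text{where }0^0=1 .
\end{equation}
\item If this assignment is admissible, use it and report
\[
\widehat\tau=\frac1{M\mu}\sum_{m\in\call}Z_mY_m-\overline Y .
\]
Otherwise, use a fixed admissible assignment and report $\widehat\tau=-\overline Y$.
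\end{enumerate}
\end{definition}

If $\ell=|\calm_n\cap\call|\ge1$, then $\Lambda_n=\ell\mu/\{1-(\ell-1)\eta\}\le2d\mu$. Hence $\delta\Lambda_n\le p$ for every $n$, and \eqref{eq:design} is a probability because $(1-p)e^p\le1$. Since $\E(1-\delta)^{X_n}=e^{-\delta\Lambda_n}$, step 2 treats each unit with marginal probability exactly $p$.

\begin{theorem}[Risk of the cascade design]\label{thm:upper}
Under Assumption~\ref{ass}, for every $\calg\in\mathbb G(M,d)$ and $\delta\in(0,1]$, the cascade design satisfies
\[
\E(\widehat\tau-\tau_\delta)^2\le\Big(147+\frac{177}{\varepsilon^4}\Big)\frac dM+\frac{18}{p}\,\frac{\delta d^2}{M}.
\]
\end{theorem}

The constants are not optimized. The bound involves neither the sizes of the intervention sets nor the number of pairs of them that overlap. Two special cases show that this property depends on both the design and the estimand.

\begin{specialcase}[Large disjoint intervention sets]
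Let $d=1$, let the intervention sets partition the units into $M$ groups of size $L$, and let $L\to\infty$ with $M$ and $\delta$ fixed. Let $Y_m=\sigma$ if the treated share in $\caln_m$ exceeds $p+\delta(1-p)/2$, and $Y_m=0$ otherwise, where $\sigma=\pm1$ is unknown. Under complete or Bernoulli randomization at level $p$, all observed outcomes are zero with probability tending to one, while $\tau_\delta\to\sigma$. Every estimator then has worst-case risk at least $1-o(1)$. The cascade design has risk $O(1/M)$ for every $L$.
\end{specialcase}

\begin{specialcase}[All pairs overlap]
Let each pair of outcome units share one intervention unit, so that $d=2$. No assignment makes one intervention set fully treated and another fully control. One arm of the all-or-none effect is thus always entirely unobserved, and no design estimates that effect consistently. The cascade design estimates $\tau_\delta$ with risk $O(1/M)$.
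\end{specialcase}

\begin{remark}[Drawing from the design]
Only words whose letters lie in a common outcome set matter. For $n=1,\dots,N$, generate the Poisson counts of words with letters in $\calm_n$, and discard words whose letters lie in an earlier outcome set. This produces at most $pN/\delta$ words in expectation, with mean length at most two.
\end{remark}

\subsection{A lower bound for all admissible designs}

The term $\delta d^2/M$ is not an artifact of the construction.

\begin{theorem}[Lower bound]\label{thm:lower}
There is $C_1>0$, depending only on $p$ and $\varepsilon$, with the following property. For all $1\le d\le M$ and $\delta\in(0,1)$, some $\calg\in\mathbb G(M,d)$ satisfies
\[
\calr_\delta(\calg)\ge C_1\min\Big\{1,\frac{d+\delta d^2}{M}\Big\}.
\]
This holds even if outcomes are restricted to $\{-1,1\}$.
\end{theorem}

The graph is fixed before the design is chosen, and the estimator may be biased or nonlinear. In particular, the bound applies to the estimator of \citet{source} under every design that treats exactly $\lfloor pN\rfloor$ units. Combining the two theorems gives our main result.

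\begin{corollary}[Minimax rate]\label{cor}
Uniformly in $1\le d\le M$ and $\delta\in(0,1)$, with constants depending only on $p$ and $\varepsilon$,
\[
\calr_\delta(M,d)\asymp\min\Big\{1,\frac{d+\delta d^2}{M}\Big\}.
\]
Thus $\calr_\delta(M,d)\to0$ if and only if $d=o(M)$ and $\delta d^2=o(M)$.
\end{corollary}

The two terms have different sources. The first arises because $d$ outcome units can share an intervention set and act as a single observation. The second arises because a much larger group, of order $\delta d^2$ units, can compute nearly the same summary of the assignment from their different intervention sets. No admissible design prevents this. The group's outcomes can then carry a common signal that is absent at the realized assignment and appears after the extension.

\subsection{Treating half of the controls versus treating all of them}

\begin{proposition}[All-vs-status quo effect]\label{prop:all}
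For all $1\le d\le M$, we have $\calr_1(M,d)\asymp d/M$, with constants depending only on $p$ and $\varepsilon$. The cascade design attains this rate.
\end{proposition}

The rate is discontinuous at $\delta=1$ because treating every control erases the realized assignment. For $\delta<1$, a sufficiently large intervention set retains a detailed record of it.

The graphs used for Theorem~\ref{thm:lower} can have exponentially many intervention units. The square-root barrier already appears on explicit graphs of polynomial size, built from cubic polynomials over a finite field.

\begin{proposition}[An explicit example]\label{prop:explicit}
There are a constant $C_0$, depending only on $p$ and $\varepsilon$, and a sequence of graphs with $M\to\infty$, $N=C_0^2M^2$ and $d=\sqrt{C_0M}$, such that
\[
\calr_{1/2}(\calg)\ge1/200\qquad\text{and}\qquad\calr_1(\calg)=O(M^{-1/2}).
\]
\end{proposition}

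\section{Discussion and directions for future research}

For the effect of treating a fixed fraction $\delta<1$ of the controls, a suitable design removes every condition on intervention sets. The remaining condition, $d=o(\sqrt M)$, cannot be weakened uniformly over graphs.

Three limitations suggest further work. First, the cascade design controls the treated share only up to a tolerance. Our lower bounds cover designs with an exactly prespecified $N^t$, but we have not shown that such designs attain the same rate. Second, Corollary~\ref{cor} is a worst case over graphs of all sizes. Particular graphs can be much easier, and the corollary does not give the rate for a fixed number $K$ as $N$ grows. Third, Theorem~\ref{thm:upper} yields finite-sample intervals through Chebyshev's inequality, but they are wide. A limit distribution for the cascade estimator would be useful in practice.

\clearpage
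\appendix
\begin{center}\Large Supplementary material\end{center}

\section{Proofs of theoretical results}

\subsection{The cascade design}

For a function $f$ of the counts $Z$, let $D_sf(Z)=f(Z+1_s)-f(Z)$, where $1_s$ adds one to $Z_s$. For a tuple of words $\bm s=(s_1,\dots,s_k)$, put $T_kf(\bm s)=\E D_{s_1}\cdots D_{s_k}f$ and $\mu_{\bm s}=\prod_i\mu_{s_i}$. We use two results for square-integrable functions of a Poisson process with $\sigma$-finite intensity, the Fock space isometry and the Poincar\'e inequality \citep{last}:
\begin{equation}\label{eq:fock}
\Var f=\sum_{k\ge1}\frac1{k!}\sum_{\bm s}\mu_{\bm s}\,T_kf(\bm s)^2,
\qquad
\Var f\le\sum_s\mu_s\,\E(D_sf)^2 .
\end{equation}

Fix $m\in\call$. The words other than $(m)$ are partitioned into \emph{$m$-pairs} $\{s,sm\}$, where $s$ does not end in $m$ and $sm$ is $s$ with $m$ appended. In every pair,
\begin{equation}\label{eq:share}
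\frac{\mu_{sm}}{\mu_s+\mu_{sm}}=\frac{\eta}{1+\eta}=\frac1{2d}.
\end{equation}
Let $V_m$ be the collection of the sums $Z_s+Z_{sm}$ over all $m$-pairs. It is independent of $Z_m$.

\begin{lemma}\label{lem:cascade}
For $m\in\call$, let $\xi_m=f_m(Z_m,V_m)$, where $f_m(z,v)/(1+z)$ is bounded and $\E f_m(Z_m,v)=0$ for every $v$. Then $\E(\sum_m\xi_m)^2\le2d\sum_m\E\xi_m^2$.
\end{lemma}

\begin{proof}
Fix $k\ge1$ and write
\[
t_m(\bm s)=T_k\xi_m(\bm s)=\sum_{I\subseteq\{1,\dots,k\}}(-1)^{k-|I|}\,\E\,\xi_m\Big(Z+\sum_{i\in I}1_{s_i}\Big).
\]
This function has two properties. First, it is unchanged when an entry of $\bm s$ is replaced by its partner in an $m$-pair. Second, it vanishes unless some entry equals $(m)$. Indeed, otherwise only $V_m$ is shifted, and every expectation above is zero.

Let $k_m(\bm s)$ count the entries that end in $m$. Each word has one last letter, so $\sum_mk_m(\bm s)=k$. By the Cauchy--Schwarz inequality, with $0/0=0$,
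\begin{equation}\label{eq:cs}
\Big(\sum_mt_m(\bm s)\Big)^2\le\sum_m\frac{k}{k_m(\bm s)}\,t_m(\bm s)^2 .
\end{equation}

For fixed $m$, group together tuples that differ only by replacements within $m$-pairs. On each group $t_m$ is constant. If this constant is nonzero, the tuples in the group have $i\ge1$ entries equal to $(m)$. Draw $\bm s$ from such a group with probability proportional to $\mu_{\bm s}$. By \eqref{eq:share}, $k_m(\bm s)$ is distributed as $i+\text{Bin}(k-i,1/(2d))$, which stochastically dominates $1+\text{Bin}(k-1,1/(2d))$. The identity
\[
\E\frac{k}{1+\text{Bin}(k-1,x)}=\frac{1-(1-x)^k}{x}
\]
shows that $k/k_m(\bm s)$ has mean at most $2d$ on the group. Multiplying \eqref{eq:cs} by $\mu_{\bm s}$ and summing therefore gives
\[
\sum_{\bm s}\mu_{\bm s}\Big(\sum_mt_m(\bm s)\Big)^2\le2d\sum_m\sum_{\bm s}\mu_{\bm s}\,t_m(\bm s)^2 .
\]
Divide by $k!$, sum over $k$, and use \eqref{eq:fock} and $\E\xi_m=0$.
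\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\bm W$ denote the assignment drawn in step 2, admissible or not. Let $Y_m^+(\bm w)$ be the expected outcome of unit $m$ after a boost of all units is applied to $\bm w$. For $m\in\call$, put
\[
\Delta_m=\frac{Z_m}{\mu}Y_m(\bm W)-Y_m^+(\bm W).
\]

\emph{(a) Variation due to the counts.} Let $g_m(Z)=\E[Y_m(\bm W)\mid Z]$. Take $n\in\caln_m$. Since $m\in\calm_n$, the two words of an $m$-pair either both contribute to $X_n$ or both do not. Thus $X_n$ equals $Z_m$ plus a function of $V_m$, and we may write $g_m=g_m(Z_m,V_m)$.

By \eqref{eq:design}, increasing $Z_m$ by one multiplies every control probability in $\caln_m$ by $1-\delta$. A boost does the same. Hence
\[
\xi_m:=\E[\Delta_m\mid Z]=\frac{Z_m}{\mu}g_m(Z_m,V_m)-g_m(Z_m+1,V_m).
\]
The Poisson identity $\E[Z_mg(Z_m)]=\mu\E g(Z_m+1)$ shows that Lemma~\ref{lem:cascade} applies. Also $\E\xi_m^2\le\E\Delta_m^2\le\E(Z_m/\mu+1)^2=4+1/\mu$. Therefore $\E(\sum_m\xi_m)^2\le2dM(4+1/\mu)$.

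\emph{(b) Variation given the counts.} Given $Z$, the treatments are independent and $\Delta_m$ depends only on $\bm W_{\caln_m}$. In the Hoeffding decomposition, a component indexed by a nonempty set of intervention units occurs in at most $d$ of the $\Delta_m$. Applying the Cauchy--Schwarz inequality to each component gives the variance drop inequality $\Var(\sum_m\Delta_m\mid Z)\le d\sum_m\Var(\Delta_m\mid Z)$. Together with (a),
\begin{equation}\label{eq:main}
\E\Big(\frac1M\sum_{m\in\call}\Delta_m\Big)^2\le\frac{3d}{M}\Big(4+\frac1\mu\Big)=\frac{12d+6\delta d^2/p}{M}.
\end{equation}

\emph{(c) Two approximation errors.} Since $\sum_mN_m\le dN$, at most $d/\gamma=\gamma M$ outcome units lie outside $\call$. Omitting them changes $M^{-1}\sum_mY_m^+$ by at most $\gamma$.

Next we compare a boost with a sample of exactly $K$ controls. They coincide if $N^c=0$. Otherwise, let $N_m^c$ count the controls in $\caln_m$. For $k$ draws from an urn with $n$ balls of two colors, the laws of the color sequence with and without replacement are within $4k/n$ in $L^1$ distance \citep[Theorem 4]{df}. So the selection indicators of the controls in $\caln_m$ are within $4N_m^c/N^c$ of independent Bernoulli$(K/N^c)$ variables. Replacing $K/N^c$ by $\delta$ adds at most $2N_m^c/N^c$. As $\sum_mN_m^c\le dN^c$, for every $\bm w$,
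\[
\Big|\overline Y^{+K}(\bm w)-\frac1M\sum_mY_m^+(\bm w)\Big|\le\frac{6d}{M}.
\]
Combining these two errors with \eqref{eq:main},
\[
\E\Big(\frac1{M\mu}\sum_{m\in\call}Z_mY_m-\overline Y^{+K}(\bm W)\Big)^2
\le3\Big(\frac{12d+6\delta d^2/p}{M}+\frac dM+\frac{36d^2}{M^2}\Big)
\le\frac{147d+18\delta d^2/p}{M}.
\]

\emph{(d) Admissibility.} Let $Q=\E[N^c/N\mid Z]-(1-p)$, which has mean zero. Let $n_s$ be the number of intervention units whose outcome set contains all letters of $s$. Then $n_s\le\gamma N$ and $|D_sQ|\le\delta n_s/N\le\gamma$. Consequently,
\[
\sum_s\mu_s(D_sQ)^2\le\frac{\gamma}{N}\sum_n\delta\Lambda_n\le\gamma .
\]
The Poincar\'e inequality gives $\E Q^2\le\gamma$. Since $D_s(Q^2)=2QD_sQ+(D_sQ)^2$, it also gives $\Var(Q^2)\le8\gamma\E Q^2+2\gamma^3\le10\gamma^2$. Thus $\E Q^4\le11d/M$, and $P(|Q|>\varepsilon/2)\le176d/(\varepsilon^4M)$.

Given $Z$, the share $N^c/N$ has variance at most $1/(4N)$. It therefore deviates from its conditional mean by more than $\varepsilon/2$ with probability at most $1/(\varepsilon^2N)\le d/(\varepsilon^2M)$, where we used $M\le dN$. So $\bm W$ is inadmissible with probability at most $177d/(\varepsilon^4M)$. On that event, the squared error in step 3 is at most one. Adding this contribution completes the proof.
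\end{proof}

\subsection{The lower bound}

We first allow outcomes to be vectors, and then round them to signs.

\begin{lemma}\label{lem:round}
Let $y_m(\bm w)$ be vectors of norm at most one in a Euclidean space, each depending only on $\bm w_{\caln_m}$. Define $\overline y^{+K}$ as in \eqref{eq:estimand}. Suppose that for every admissible $\bm w$ there is a vector $v(\bm w)$ of norm at most one with
\[
\langle v(\bm w),y_m(\bm w)\rangle=0\ \text{ for all }m,
\qquad
\langle v(\bm w),\overline y^{+K}(\bm w)\rangle\ge\rho>0 .
\]
Then $\calr_\delta(\calg)\ge2\rho^2/\pi$, even for outcomes in $\{-1,1\}$.
\end{lemma}

\begin{proof}
Add one coordinate, on which every $v(\bm w)$ is zero, to make all the $y_m(\bm w)$ unit vectors. Let $G$ be a standard Gaussian vector, independent of the design, and set $Y_m(\bm w)=\operatorname{sign}\langle G,y_m(\bm w)\rangle$.

Condition on $\bm W=\bm w$ and on the auxiliary randomness. The centered Gaussian variable $U=\langle G,v(\bm w)\rangle$ is independent of the observed outcomes, so $\E[U(\widehat\tau+\overline Y)]=0$. For a unit vector $y$, we have $\E[U\operatorname{sign}\langle G,y\rangle]=\sqrt{2/\pi}\,\langle v(\bm w),y\rangle$. Hence $\E[U(\tau_\delta-\widehat\tau)]\ge\sqrt{2/\pi}\,\rho$.

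As $\E U^2\le1$, the conditional mean squared error is at least $2\rho^2/\pi$. Average over the design. The worst-case risk is at least the risk averaged over $G$.
\end{proof}

Our vectors are built from three unit-vector-valued maps. For $x,u\in\R$ and $r>0$, let
\[
e(x)=(\cos x,\sin x),\qquad
\phi(r)=\frac{\big(r\,e(\log r),\,1\big)}{\sqrt{1+r^2}},\qquad
\psi(u)=\frac1{\sqrt2}\begin{pmatrix}-\sin u&\cos u&0\\ \cos u&\sin u&0\end{pmatrix},
\]
and let $\phi(0)=(0,0,1)$. Viewing $\psi(u)$ as an element of $\R^2\otimes\R^3$, the angle addition formulas give
\begin{equation}\label{eq:sine}
\langle\psi(u),e(x)\otimes\phi(r)\rangle=\frac{r}{\sqrt{2(1+r^2)}}\,\sin(x+\log r-u).
\end{equation}
The derivative of $\phi$ has squared norm $(1+r^2)^{-2}+(1+r^2)^{-1}\le2/(1+r^2)$. So $\phi$ is $\sqrt2$-Lipschitz in $r$ and $2$-Lipschitz in $\sqrt r$. For numbers $x_i\in[-1,1]$, induction shows that $\prod_ix_i\ge1-\sum_i(1-x_i)$. It follows that
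\begin{equation}\label{eq:product}
\prod_i\langle\phi(r_i),\phi(\tilde r_i)\rangle\ge1-\min\Big\{\sum_i(r_i-\tilde r_i)^2,\ 2\sum_i\big(\sqrt{r_i}-\sqrt{\tilde r_i}\big)^2\Big\}.
\end{equation}
From now on, $\kappa=(1-p-\varepsilon)/3$ and $[q]=\{1,\dots,q\}$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{(a) The graph.} Set
\[
q=\max\Big\{1,\Big\lfloor\min\Big(\frac{\delta d}{10^4\log(1/\kappa)},\frac Md\Big)\Big\rfloor\Big\},
\qquad B=\Big\lfloor\frac M{dq}\Big\rfloor\ge1 .
\]
A \emph{block} has $dq$ outcome units $m=(j,b)\in[d]\times[q]$. It has $L$ intervention units of each \emph{type} $a\in[q]^d$. A unit of type $a$ is linked to the $d$ outcome units $(j,a_j)$. The graph consists of $B$ disjoint blocks and $M-Bdq$ leftover outcome units. Each leftover unit has one private intervention unit and is given $y_m=0$. We take $L$ large, depending on $M,d,\delta,p,\varepsilon$.

Call a block \emph{open} under $\bm w$ if its control share is at least $\kappa$. For large $L$, every admissible assignment has an average control share of at least $2\kappa$ across blocks. So at least $\kappa B$ blocks are open.

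We will construct vectors $y_m$ for one block. Whenever $\bm w$ is admissible and the block is open, we will also construct a unit vector $v$, orthogonal to all $y_m(\bm w)$, such that
\begin{equation}\label{eq:goal}
\frac1{dq}\sum_{m\text{ in the block}}\E\big[\langle v,y_m(\bm w')\rangle\mid\bm w\big]\ge\frac1{50}.
\end{equation}
This suffices. Place the blocks in orthogonal spaces, sum the vectors $v$ of the open blocks, and divide by $\sqrt B$. Since $Bdq\ge M/2$, Lemma~\ref{lem:round} applies with $\rho=\kappa/(100\sqrt B)$. Hence
\[
\calr_\delta(\calg)\ge\frac{2\kappa^2}{10^4\pi B}\ge\frac{2\kappa^2}{10^4\pi}\,\frac{dq}{M},
\]
and $dq$ is at least a constant multiple of $\min\{M,d+\delta d^2\}$, with the constant depending only on $\kappa$.

\emph{(b) The vectors.} Let $c_a$ be the control share among units of type $a$, and write $c=(c_a)$. Put $\theta=-1/\log(1-\delta)\le1/\delta$, and define a measure on $[q]^d$ by
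\[
F(S)=q^{-d}\sum_{a\in S}c_a^\theta .
\]
Let $\nu$ be $F$ normalized to be a probability measure. Replacing $c$ by $(1-\delta)c$ lowers $\log F$ by one and leaves $\nu$ unchanged.

In an open block, $c_a^\theta\ge c_a^{1/\delta}$ and Jensen's inequality give $F([q]^d)\ge\kappa^{1/\delta}$. The density of $\nu$ relative to the uniform law is then at most $\kappa^{-1/\delta}$. Its Kullback--Leibler divergence $H$ from that law therefore satisfies $H\le\delta^{-1}\log(1/\kappa)$.

Suppose until part (f) that $q\ge2$. Then $d\ge2$, and in an open block
\begin{equation}\label{eq:zeta}
\zeta:=qH/d\le10^{-4}.
\end{equation}
Let $k_0=\lfloor d/2\rfloor$. Draw $k$ uniformly from $\{0,\dots,k_0-1\}$, and then draw a uniform subset $J\subset[d]$ of size $k$. Write $\omega(J)$ for the probability of $J$.

A \emph{pin} $h$ consists of such a set $J$ and values for the coordinates in $J$. Inside $F$ and $\nu$, we identify $h$ with the event that $a$ takes those values, and $m=(j,b)$ with the event $\{a_j=b\}$. Commas denote intersections. Define
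\[
r_m=q\nu(m),\qquad r_{h,m}=q\nu(m\mid h).
\]
For $m=(j,b)$ and $m'=(j',b')\ne m$, define
\[
r^m_{h,m'}=\begin{cases}q\nu(m'\mid h,m),&j'\ne j,\\ 1,&j'=j.\end{cases}
\]
This is the approximation of $r_{h,m'}$ that unit $m$ can compute from its own intervention set.

We work in a direct sum over pins. Each summand is the tensor product of $\R^2$ with one copy of $\R^3$ for each outcome unit in the block. The components at $h$ are
\begin{align}
v_h&=\sqrt{\omega(J)\nu(h)}\ \,e\big(\log F(h)\big)\otimes\bigotimes_{m'}\phi(r_{h,m'}),\label{eq:v}\\
(y_m)_h&=\sqrt{\omega(J)\nu(h\mid m)}\ \,\psi\big(\log\{qF(h,m)\}\big)\otimes\bigotimes_{m'\ne m}\phi(r^m_{h,m'}).\label{eq:y}
\end{align}
Here $\psi$ occupies the factor $\R^2$ and the copy of $\R^3$ belonging to $m$. We set $v_h=0$ if $F(h)=0$, and $(y_m)_h=0$ if $j\in J$ or $F(h,m)=0$.

Then $\|v\|=1$ and $\|y_m\|\le1$. The vector $y_m=y_m(c)$ is defined for every $c$ and involves only the shares $c_a$ with $a_j=b$. So it depends only on $\bm w_{\caln_m}$. Finally, $qF(h,m)=F(h)r_{h,m}$, so the sine in \eqref{eq:sine} vanishes in every component. Thus $\langle v,y_m(c)\rangle=0$ for all $m$.

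\emph{(c) The approximations are accurate.} For $j\notin J$ and $\nu(h,m)>0$, let
\[
S_{h,m}=\sum_{m'\ne m}\Big(\sqrt{r_{h,m'}}-\sqrt{r^m_{h,m'}}\Big)^2,
\]
and let $S_{h,m}=0$ otherwise. For an array $x_{h,m}$, define
\[
\Av(x)=\frac1{dq}\sum_{m=(j,b)}\ \sum_{h:\,j\notin J}\omega(J)\nu(h)\,x_{h,m}.
\]
Since $\E k\le d/4$, we have $\Av(1)\ge3/4$. We claim that
\begin{equation}\label{eq:three}
\frac1{dq}\sum_m(\sqrt{r_m}-1)^2\le\zeta,\qquad
\Av\big((\sqrt{r_{h,m}}-1)^2\big)\le2\zeta,\qquad
\Av(r_{h,m}S_{h,m})\le7\zeta .
\end{equation}

Let $A\sim\nu$. For $0\le i<d$, let $H_i$ be the average of $\log q-\operatorname{Ent}(A_j\mid A_J)$ over $|J|=i$ and $j\notin J$, where $\operatorname{Ent}$ is Shannon entropy. These numbers are nonnegative, and they sum to $H$ by the chain rule. The difference $H_{i+1}-H_i$ is the average conditional mutual information $I(A_j;A_{j'}\mid A_J)$ over $|J|=i$ and distinct $j,j'\notin J$. So the sequence is nondecreasing, and
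\[
H_0\le\frac Hd,\qquad
H_{k_0}\le\frac H{d-k_0}\le\frac{2H}d,\qquad
\E(H_{k+1}-H_k)\le\frac{H}{k_0(d-k_0)}\le\frac{5H}{d^2}.
\]
For probability vectors $P,P'$, the sum $\sum_b(\sqrt{P_b}-\sqrt{P'_b})^2$ is at most the Kullback--Leibler divergence of $P$ from $P'$. The first two quantities in \eqref{eq:three} are therefore at most $H_0$ and $H_{k_0}$, which proves the first two claims.

For the third, the factor $r_{h,m}$ converts the uniform average over $b$ into an average under the law of $A_j$ given $h$. Split $S_{h,m}$ according to $j'$.
\begin{itemize}
\item Terms with $j'\in J$ vanish.
\item Terms with $j'=j$ contribute at most $qH_{k_0}\le2\zeta$.
\item For fixed $J$ and $j$, each remaining $j'$ contributes at most $qI(A_j;A_{j'}\mid A_J)$. Their total contribution is at most $qd\,\E(H_{k+1}-H_k)\le5\zeta$.
\end{itemize}
This proves \eqref{eq:three}.

\emph{(d) An exact proportional extension.} Keep $v$ fixed and evaluate $y_m$ at $(1-\delta)c$. The only change in \eqref{eq:y} is that the argument of $\psi$ falls by one. Using \eqref{eq:sine}, \eqref{eq:product} and $\nu(h\mid m)=\nu(h)r_{h,m}/r_m$, we obtain for $r_m>0$
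\[
\langle v,y_m((1-\delta)c)\rangle\ge\frac{\sin1}{\sqrt2}\sum_{h:\,j\notin J}\omega(J)\nu(h)\,\lambda_{h,m}(1-2S_{h,m}),
\qquad
\lambda_{h,m}=\sqrt{\frac{r_{h,m}}{r_m}}\,\frac{r_{h,m}}{\sqrt{1+r_{h,m}^2}} .
\]
Call $m$ \emph{typical} if $1/4\le r_m\le4$. For typical $m$, we have $\lambda_{h,m}\le2r_{h,m}$, and $\lambda_{h,m}\ge0.06$ whenever $r_{h,m}\ge1/4$.

By \eqref{eq:three} and Markov's inequality, at most a fraction $4\zeta$ of the units are atypical, and the event $r_{h,m}<1/4$ has $\Av$-mass at most $8\zeta$. Hence, by \eqref{eq:zeta},
\begin{equation}\label{eq:ideal}
\frac1{dq}\sum_{m\text{ typical}}\langle v,y_m((1-\delta)c)\rangle
\ge\frac{\sin1}{\sqrt2}\Big\{0.06\Big(\frac34-12\zeta\Big)-28\zeta\Big\}\ge0.024 .
\end{equation}

\emph{(e) The actual extension.} Let $c'$ be the control shares under $\bm w'$. The number of selected controls of each type is hypergeometric. Thus $\E c'_a=(1-K/N^c)c_a$ and $\Var c'_a\le1/(4L)$. Also $|K/N^c-\delta|\le1/N^c\le1/(\kappa L)$. So $c'-(1-\delta)c\to0$ in probability as $L\to\infty$, uniformly over admissible assignments.

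The map $y_m$ does not depend on $L$, and it is continuous wherever $F(m)>0$. Indeed, each component is a continuous amplitude times a unit vector, and that unit vector is continuous wherever the amplitude is positive. For a typical unit in an open block, $c$ lies in the compact set $\{F(m)\ge\kappa^{1/\delta}/(4q)\}$. Therefore, for large $L$,
\[
\E\|y_m(c')-y_m((1-\delta)c)\|\le0.003
\]
for all admissible assignments and all typical units in open blocks. Atypical units contribute at least $-4\zeta$ to the left side of \eqref{eq:goal}. With \eqref{eq:ideal}, that side is at least $0.024-0.003-0.0004>1/50$.

\emph{(f) The case $q=1$.} There is now a single type, with control share $c$. Take $y_m=e(\theta\log c)$, with $y_m=0$ if $c=0$. In an open block take $v=e(\theta\log c-\pi/2)$. Then $\langle v,y_m(c)\rangle=0$ and $\langle v,y_m((1-\delta)c)\rangle=\sin1$. The argument in (e), on the compact set $c\ge\kappa$, gives \eqref{eq:goal}.
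\end{proof}

\subsection{Half of the controls versus all of them}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
Let $\delta=1$ in the cascade design. Then $Y_m^+=Y_m(\bm1_N)$, and $Z_m\ge1$ forces all of $\caln_m$ to be treated in step 2. Hence $\Delta_m=(Z_m/\mu-1)Y_m(\bm1_N)$. These variables are independent and centered, so the left side of \eqref{eq:main} is at most $1/(M\mu)=2d/(pM)$. Parts (c) and (d) of the proof of Theorem~\ref{thm:upper} then give risk $O(d/M)$.

For the lower bound, use part (a) of the proof of Theorem~\ref{thm:lower} with $q=1$. Let $y_m\in\R$ be the indicator that the block of $m$ is fully treated, and let $v=1$. In an open block, $y_m(\bm w)=0$ and $y_m(\bm w')=1$, so \eqref{eq:goal} holds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
Fix a power of two $C_0\ge250/\kappa^2$. Let $q\to\infty$ through powers of two, and let $d=C_0q$. Identify $[d]$ with the field of order $d$, and fix a $C_0$-to-one map $\chi:[d]\to[q]$.

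The outcome units are the pairs $(j,b)\in[d]\times[q]$. The intervention units are the polynomials $P$ of degree at most three over the field. Unit $P$ has type $(\chi(P(j)))_{j\in[d]}$, and links are determined by types as before. Thus $M=dq$, $d=\sqrt{C_0M}$ and $N=d^4=C_0^2M^2$. By polynomial interpolation, any four coordinates of the type $A$ of a uniformly chosen intervention unit are independent and uniform. The bound on $\calr_1$ follows from Proposition~\ref{prop:all}.

Now take $\delta=1/2$. Let $F(S)$ be the number of controls with type in $S$, divided by $N$. Define $v$ and $y_m$ by \eqref{eq:v} and \eqref{eq:y}, using only the empty pin, with weight one. We omit $h$ from the notation. As before, $y_m$ depends only on $\bm w_{\caln_m}$, and $\langle v(\bm w),y_m(\bm w)\rangle=0$.

Consider any assignment with control share at least $\kappa$. Write
\[
r_m=1+\alpha_m,\qquad q^2\nu(m,m')=1+\alpha_m+\alpha_{m'}+\beta_{mm'}\quad(j\ne j').
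\]
On the intervention units, the control indicator divided by its mean has second moment at most $1/\kappa$. The functions $\alpha_{(j,A_j)}$ and $\beta_{(j,A_j)(j',A_{j'})}$ are its projections onto the main-effect and pairwise-interaction spaces. These spaces are mutually orthogonal by four-wise independence. Bessel's inequality gives
\[
\sum_m\alpha_m^2\le q/\kappa,\qquad \sum_{m,m':\,j\ne j'}\beta_{mm'}^2\le2q^2/\kappa .
\]
In particular, at most a fraction $4/(\kappa d)$ of the units have $r_m<1/2$.

The difference $r^m_{m'}-r_{m'}$ equals $(\beta_{mm'}-\alpha_m\alpha_{m'})/r_m$ if $j'\ne j$, and $-\alpha_{m'}$ if $j'=j$. Hence
\begin{equation}\label{eq:bessel}
\frac1M\sum_{m:\,r_m\ge1/2}\ \sum_{m'\ne m}(r^m_{m'}-r_{m'})^2
\le\frac{8(2q^2/\kappa+q^2/\kappa^2)+q^2/\kappa}{dq}
\le\frac{25}{\kappa^2C_0}\le0.1 .
\end{equation}

Let $\bm w$ be admissible. For large $q$, the controls of $\bm w'$ form a simple random sample of at least $\kappa N$ of the controls of $\bm w$. So \eqref{eq:bessel} applies to $\bm w'$. Let $v'$ be $v(\bm w)$ with each $r_m(\bm w)$ replaced by $r_m(\bm w')$, keeping the factor in $\R^2$ unchanged. By \eqref{eq:product} and the variance of a sample proportion,
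\[
\E\|v(\bm w)-v'\|^2\le2\sum_m\Var\{r_m(\bm w')\}\le\frac{2q^2d}{\kappa N}\to0 .
\]

In $\langle v',y_m(\bm w')\rangle$, the argument of the sine in \eqref{eq:sine} is $\log\{N^c/(N^c-K)\}$ for every $m$ with $r_m(\bm w')>0$. It tends to $\log2$, and $\sin(\log2)/\sqrt2>0.4$. Moreover, $0.44\le r/\sqrt{1+r^2}\le1$ for $r\ge1/2$. From \eqref{eq:product} and \eqref{eq:bessel},
\[
\langle v(\bm w),\overline y^{+K}(\bm w)\rangle\ge0.4\,(0.44-0.1)-o(1)\ge0.1
\]
for all large $q$, uniformly in $\bm w$. Lemma~\ref{lem:round} gives $\calr_{1/2}(\calg)\ge0.02/\pi>1/200$.
\end{proof}

\end{document}
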